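\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\He}{\operatorname{He}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{\bf A Short Proof of the Corrected $L_2$-Gain Bound for\\ Estimator-Based Output Feedback of Linear Multi-Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the closed-loop $L_2$-gain bound of Wu, Peet and Hua, both for distributed-parameter systems and in its LMI form for multi-delay systems. The controller and estimator conditions, previously imported from separate synthesis papers, are shown to follow from a single transport identity, which enters them with opposite signs. The printed LMI form is false and is proved here in corrected form. The estimator must be driven by the control input, and the coupling constant $r$ becomes $r/\tau_K^2$, where $\tau_K$ is the largest delay. The corrected bound is at least as strong as the printed one when $\tau_K\ge1$. We treat feedback from the estimated history and, with a different constant, feedback from stored estimates. Two examples show how the printed statement fails.
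\end{abstract}

\section{Introduction}
The state of a time-delay system includes its recent history, and sensors seldom measure all of it. Output feedback therefore calls for both a controller and an estimator. Convex conditions for $H_\infty$ state feedback were obtained by Peet \cite{control} from the dual Lyapunov-Krasovskii functional of \cite{dual}. Peet and Gu \cite{est} gave conditions for an estimator which corrects the history as well as the present state. Wu, Peet and Hua \cite{WPH} joined the two designs. From a controller with gain $\gamma_1$, an estimator with gain $\gamma_2$ and a coupling inequality with parameter $r$, they derive the closed-loop bound $\sqrt{\gamma_1(\gamma_1+r\gamma_2)}$. This is stated abstractly in \cite[Thm.~4]{WPH} and through LMIs in their main result, \cite[Thm.~6]{WPH}. Later work using partial integral equations \cite{pie1,pie2} treats estimation and state feedback under different conditions. We know of no other proof of the result of \cite{WPH}.

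Most of the work behind that result lies in what it quotes: two abstract synthesis theorems, results on the invertibility of the Lyapunov operator and the invariance of the state space, and two separate expansions of operator inequalities into matrix coefficients. In this paper, we replace all of these by a short direct argument. The main observation is that only one term in either expansion needs any calculus, and that it is the same term in both, up to sign and boundary values. Specifically, we consider the closed loop
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot x(t)&=A_0x(t)+\textstyle\sum_iA_ix(t-\tau_i)+B_1w(t)+B_2u(t),\qquad y(t)=C_2x(t),\\
\dot{\hat x}(t)&=A_0\hat x(t)+\textstyle\sum_iA_i\hat\phi_i(t,-\tau_i)+B_2u(t)+(\mcl L\mbf b(t))_0,\\
\partial_t\hat\phi_i(t,s)&=\partial_s\hat\phi_i(t,s)+(\mcl L\mbf b(t))_i(s),\qquad \hat\phi_i(t,0)=\hat x(t),\\
b_0(t)&=C_2\hat x(t)-y(t),\qquad b_i(t,s)=C_2\hat\phi_i(t,s)-y(t+s),\\
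u(t)&=K_0\hat x(t)+\textstyle\sum_iK_{1i}\hat\phi_i(t,-\tau_i)+\sum_i\int_{-\tau_i}^0K_{2i}(s)\hat\phi_i(t,s)\,ds,\\
z(t)&=C_{10}x(t)+\textstyle\sum_iC_{1i}x(t-\tau_i)+D_1w(t),\\
z_e(t)&=C_{30}e_0(t)+\textstyle\sum_iC_{3i}e_i(t,-\tau_i)+D_3w(t),
\end{aligned}
\end{equation}
with zero initial data and $0<\tau_1<\dots<\tau_K$. Here $x(t)\in\R^n$ is the state, $w\in L_2$ is the disturbance, $e_0=\hat x-x$ and $e_i(t,s)=\hat\phi_i(t,s)-x(t+s)$ are the errors, and $\mcl L$ injects the output error $\mbf b=(b_0,b_i)$.

This is the loop which the proof in \cite{WPH} analyzes, namely Eqn.~(8) there. Apart from misprints listed in the Appendix, our statement differs from the printed \cite[Thm.~6]{WPH} in three ways.
\begin{enumerate}
\item The estimator displayed in \cite[Eqn.~(2)]{WPH} omits $B_2u$. Without this term the loop can be unstable (Example~2).
\item The printed LMIs give $r/\tau_K^2$ in place of $r$. This implies the printed bound if $\tau_K\ge1$. If $\tau_K<1$, the printed bound can fail (Example~1).
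\item The control law displayed in \cite[Eqn.~(2)]{WPH} uses the stored estimate $\hat x(t+s)$, which the proof there identifies with $\hat\phi_i(t,s)$. The two differ in general. Corollary~\ref{cor:stored} covers the stored law, with a different constant.
\end{enumerate}

\subsection{Notation}
We write $\tau:=\tau_K$ and $\int_i:=\int_{-\tau_i}^0$. The indices $i,j$ run from $1$ to $K$. A prime denotes $d/ds$, and $\He M:=M+M^T$. Euclidean and induced matrix norms are written $|\cdot|$, and $\norm{w}_T^2:=\int_0^T|w|^2dt$. The Sobolev space $W^{1,2}$ is denoted $W_2$. An operator $\mcl P$ on a real Hilbert space is coercive if $\ip{\mbf f}{\mcl P\mbf f}\ge\epsilon\norm{\mbf f}^2$ for some $\epsilon>0$ and all $\mbf f$. A bounded coercive operator has a bounded inverse (Lax-Milgram).

\section{Previous Work on Controller and Estimator Synthesis for DPS}
In this section, we recall the two synthesis inequalities for a distributed-parameter system (DPS). We need only their definitions. Let $X$ be a dense subspace of a real Hilbert space $Z$, and consider
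\begin{equation}\label{eq:plant}
\dot{\mbf x}=\mcl A\mbf x+\mcl B_1w+\mcl B_2u,\qquad z=\mcl C_1\mbf x+\mcl D_1w,\qquad \mbf y=\mcl C_2\mbf x+\mcl D_2w,\qquad\mbf x(0)=0,
\end{equation}
where $\mcl A$ and the output operators are defined on $X$. A solution is a locally absolutely continuous $Z$-valued function which lies in $X$ and satisfies its equation for almost every $t$. As in \cite{WPH}, the results are estimates on given solutions.

\subsection{State-feedback design}
The controller of \cite{control} is $\mcl K=\mcl H\mcl P_1^{-1}$, where $\mcl P_1$ and $\mcl H$ are chosen to make the following form negative:
\[
\Phi_1(\mbf h,w,v):=2\ip{(\mcl A\mcl P_1+\mcl B_2\mcl H)\mbf h+\mcl B_1w}{\mbf h}+2v^T(\mcl C_1\mcl P_1\mbf h+\mcl D_1w)-\gamma_1(|w|^2+|v|^2).
\]

\subsection{Estimator design}
For the estimator $\dot{\hat{\mbf x}}=\mcl A\hat{\mbf x}+\mcl B_2u+\mcl L(\mcl C_2\hat{\mbf x}-\mbf y)$, the error $\mbf e=\hat{\mbf x}-\mbf x$ obeys
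\begin{equation}\label{eq:error}
\dot{\mbf e}=(\mcl A+\mcl L\mcl C_2)\mbf e-(\mcl B_1+\mcl L\mcl D_2)w,\qquad z_e=\mcl C_3\mbf e+\mcl D_3w,\qquad \mbf e(0)=0.
\end{equation}
The gain of \cite{est} is $\mcl L=\mcl P_2^{-1}\mcl Z$, and the form to be made negative is
\[
\Phi_2(\mbf e,w,v):=2\ip{(\mcl P_2\mcl A+\mcl Z\mcl C_2)\mbf e-(\mcl P_2\mcl B_1+\mcl Z\mcl D_2)w}{\mbf e}+2v^T(\mcl C_3\mbf e+\mcl D_3w)-\gamma_2(|w|^2+|v|^2).
\]

\section{Main results}
In this section, we prove the abstract bound first and then derive its hypotheses from the LMIs.

\subsection{Estimator-based control of DPS}
When $\norm{\cdot}_*$ is the norm of $Z$, the following is \cite[Thm.~4]{WPH}, and \eqref{eq:couple} is the condition $\mcl M\le0$ there.

\begin{thm}\label{thm:abs}
Let $\mcl P_1,\mcl P_2$ be bounded, self-adjoint and coercive on $Z$, with $\mcl P_1(X)=X$. Let $\mcl K=\mcl H\mcl P_1^{-1}$ and $\mcl L=\mcl P_2^{-1}\mcl Z$, and let $\norm{\cdot}_*$ be an equivalent norm on $Z$. Suppose that $\gamma_1,\gamma_2,\epsilon_1,\epsilon_2,r>0$ and that, for all $\mbf h,\mbf e\in X$ and all vectors $w,v$,
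\begin{gather}
\Phi_1(\mbf h,w,v)\le-\epsilon_1\norm{\mbf h}_*^2,\qquad \Phi_2(\mbf e,w,v)\le-\epsilon_2\norm{\mbf e}_*^2,\label{eq:neg}\\
2\ip{\mcl B_2\mcl K\mbf e}{\mbf h}\le\epsilon_1\norm{\mbf h}_*^2+r\epsilon_2\norm{\mbf e}_*^2.\label{eq:couple}
\end{gather}
Then every solution of \eqref{eq:plant}--\eqref{eq:error} with $u=\mcl K(\mbf x+\mbf e)$ and $w\in L_2$ satisfies
\[
\norm{z}_{L_2}\le\sqrt{\gamma_1(\gamma_1+r\gamma_2)}\,\norm{w}_{L_2},\qquad\norm{z_e}_{L_2}\le\gamma_2\norm{w}_{L_2}.
\]
\end{thm}
\begin{proof}
Put $\mbf h=\mcl P_1^{-1}\mbf x\in X$ and $\mbf d=\mcl B_2(u-\mcl K\mbf x)$. The first arguments of the inner products in $\Phi_1$ and $\Phi_2$ are then $\mcl P_1\dot{\mbf h}-\mbf d$ and $\mcl P_2\dot{\mbf e}$. We have $\int_0^T2\ip{\mcl P_1\dot{\mbf h}}{\mbf h}dt=\ip{\mcl P_1\mbf h(T)}{\mbf h(T)}\ge0$, and likewise for $\mbf e$. Integrating \eqref{eq:neg}, with $v=z/\gamma_1$ and $v=z_e/\gamma_2$ respectively, therefore gives
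\begin{align}
\gamma_1^{-1}\norm{z}_T^2&\le\gamma_1\norm{w}_T^2+\int_0^T\big(2\ip{\mbf d}{\mbf h}-\epsilon_1\norm{\mbf h}_*^2\big)dt,\label{eq:A}\\
\gamma_2^{-1}\norm{z_e}_T^2&\le\gamma_2\norm{w}_T^2-\int_0^T\epsilon_2\norm{\mbf e}_*^2\,dt,\label{eq:B}
\end{align}
whatever the input $u$. For the given input, $\mbf d=\mcl B_2\mcl K\mbf e$. By \eqref{eq:couple}, the integral in \eqref{eq:A} is at most $r$ times the integral in \eqref{eq:B}, hence at most $r\gamma_2\norm{w}_T^2$. Let $T\to\infty$.
\end{proof}

This is the standard dissipation argument \cite{willems}, with the storage functions of \cite{WPH} and the substitution $v=z/\gamma$ of \cite{control}. We keep the two inequalities apart, instead of adding the storage functions, so that they apply to any control law.

\subsection{The multi-delay system as a DPS}
Following \cite{dual}, let $Z_{m,n}$ be the space of $\mbf f=(f_0,f_i)$ with $f_0\in\R^m$ and $f_i\in L_2([-\tau_i,0];\R^n)$, with
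\[
\ip{\mbf f}{\mbf g}=\tau f_0^Tg_0+\textstyle\sum_i\int_if_i^Tg_i,\qquad
\norm{\mbf f}_*^2:=\tau\big(|f_0|^2+\sum_i\int_i|f_i|^2\big).
\]
Take $Z=Z_{n,n}$ and $X=\{\mbf f\in Z: f_i\in W_2,\ f_i(0)=f_0\text{ for all }i\}$, and abbreviate $\bar f_i:=f_i(-\tau_i)$. Define
\[
\mcl A\mbf f=\big(A_0f_0+\textstyle\sum_jA_j\bar f_j,\ f_i'\big),\qquad \mcl C_2\mbf f=(C_2f_0,C_2f_i),\qquad \mcl C_k\mbf f=C_{k0}f_0+\sum_jC_{kj}\bar f_j\quad(k=1,3),
\]
together with $\mcl B_1w=(B_1w,0)$, $\mcl B_2u=(B_2u,0)$, $\mcl D_1=D_1$, $\mcl D_2=0$, $\mcl D_3=D_3$ and
\begin{equation}\label{eq:K}
\mcl K\mbf f=K_0f_0+\textstyle\sum_jK_{1j}\bar f_j+\sum_i\int_iK_{2i}f_i.
\end{equation}
With $\mbf x(t)=(x(t),x(t+\cdot))$ and $\mbf e=(e_0,e_i)$, Eqn.~\eqref{eq:loop} is \eqref{eq:plant}--\eqref{eq:error} with $u=\mcl K(\mbf x+\mbf e)$. Its solutions are understood in this sense.

\subsection{The operator framework}
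Let $P=P^T$ be a matrix, and let $Q_i$, $S_i=S_i^T$ and $R_{ij}(s,\theta)=R_{ji}(\theta,s)^T$ be matrix polynomials. The operator $\mcl P=\mcl P_{\{P,Q_i,S_i,R_{ij}\}}$ sends $\mbf f$ to $\mbf p$, where
\begin{equation}\label{eq:P}
p_0=Pf_0+\textstyle\sum_i\int_iQ_if_i,\qquad
p_j(s)=\tau Q_j(s)^Tf_0+\tau S_j(s)f_j(s)+\sum_i\int_iR_{ji}(s,\theta)f_i(\theta)\,d\theta.
\end{equation}
It is bounded and self-adjoint, with quadratic form
\begin{equation}\label{eq:form}
\ip{\mbf f}{\mcl P\mbf f}=\tau f_0^TPf_0+\tau\textstyle\sum_i\int_i\big(2f_0^TQ_if_i+f_i^TS_if_i\big)+\sum_{i,j}\int_i\int_jf_i(s)^TR_{ij}(s,\theta)f_j(\theta)\,d\theta\,ds.
\end{equation}
We write $\{P,Q_i,S_i,R_{ij}\}\in\Xi$ if this form is nonnegative. The LMI constraints $\Xi_{d,m,n,K}$ of \cite{WPH} are sum-of-squares certificates of this property, so using $\Xi$ only weakens the hypotheses. The remaining decision variables have matrix or polynomial coefficients and act by
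\begin{equation}\label{eq:HZ}
\begin{aligned}
\mcl H\mbf f&=H_0f_0+\textstyle\sum_jH_{1j}\bar f_j+\sum_i\int_iH_{2i}f_i,\qquad
(\mcl Z\mbf b)_0=Z_1b_0+\sum_jZ_{2j}\bar b_j+\sum_i\int_iZ_{3i}b_i,\\
(\mcl Z\mbf b)_i(s)&=\tau\big(Z_{4i}(s)b_0+\textstyle\sum_jZ_{5ij}(s)\bar b_j+Z_{6i}(s)b_i(s)+\sum_j\int_jZ_{7ij}(s,\theta)b_j(\theta)\,d\theta\big).
\end{aligned}
\end{equation}

The first lemma is the invariance statement of \cite[Lem.~4]{control}. We obtain both inclusions at once from the evaluation at $s=0$ which is used in \cite[Lem.~4]{dual} to show $\mcl P(X)\subset X$.

\begin{lem}\label{lem:inv}
Suppose that $\mcl P$ is coercive on $Z$ and that
\begin{equation}\label{eq:bc}
P=\tau Q_j(0)^T+\tau S_j(0),\qquad Q_i(s)=R_{ji}(0,s)\qquad\text{for all }i,j.
\end{equation}
Then $\mcl P(X)=X$.
\end{lem}
\begin{proof}
Evaluate \eqref{eq:form} with $f_0=0$ and a single nonzero $f_j$, of unit norm and concentrating at a point $s$. The double integral tends to zero, so coercivity gives $S_j(s)>0$ on $[-\tau_j,0]$. Hence, by \eqref{eq:P}, $f_j\in W_2$ if and only if $p_j\in W_2$. In that case \eqref{eq:bc} gives $p_j(0)-p_0=\tau S_j(0)(f_j(0)-f_0)$. Thus $\mbf f\in X$ if and only if $\mcl P\mbf f\in X$, and $\mcl P$ maps onto $Z$.
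\end{proof}

The gains $\mcl K=\mcl H\mcl P_1^{-1}$ and $\mcl L=\mcl P_2^{-1}\mcl Z$ have the required structure. Indeed, for coercive $\mcl P$ put $\mcl S\mbf f=(f_0,\tau S_if_i)$. Then $\mcl P^{-1}-\mcl S^{-1}=\mcl S^{-1}(\mcl S-\mcl P)\mcl P^{-1}$ is bounded, and its range is a finite-dimensional space of smooth functions. So $\mcl K$ has the form \eqref{eq:K} and $\mcl L$ has the form of $\mcl Z$, with square-integrable coefficients. The maps $\mcl L_c$ and $\mcl L_o$ of \cite{WPH} are formulas for computing these coefficients, which the bound does not require.

Now let $\mcl P_k=\mcl P_{\{P_k,Q_{ki},S_{ki},R_{kij}\}}$ for $k=1,2$, and let $\{E_k,F_{ki},N_{ki},G_{kij}\}$ be the LMI coefficients tabulated in the Appendix. The second lemma identifies both sets of coefficients from one computation.

\begin{lem}\label{lem:forms}
Let $\mbf h,\mcl P_1\mbf h,\mbf e\in X$. Then $\Phi_1(\mbf h,w,v)$ is the form \eqref{eq:form} of $\{E_1,F_{1i},N_{1i},G_{1ij}\}$ at $\big((v,w,h_0,\bar h_1,\dots,\bar h_K),h_i\big)$, and $\Phi_2(\mbf e,w,v)$ is the form of $\{E_2,F_{2i},N_{2i},G_{2ij}\}$ at $\big((w,v,e_0,\bar e_1,\dots,\bar e_K),e_i\big)$.
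\end{lem}
\begin{proof}
For $\mbf f\in X$ and $\mbf p=\mcl P\mbf f$, let $J:=2\sum_j\int_jf_j^Tp_j'$. Differentiate \eqref{eq:P} and use $2f_j^T(S_jf_j)'=(f_j^TS_jf_j)'+f_j^TS_j'f_j$. By symmetry, the kernels $\partial_sR_{ij}$ and $\partial_\theta R_{ij}$ define the same quadratic form. We obtain the transport identity
\begin{equation}\label{eq:J}
J=\tau\textstyle\sum_j\big(f_0^TS_j(0)f_0-\bar f_j^TS_j(-\tau_j)\bar f_j\big)+\big\langle\mbf f,\mcl P_{\{0,\,Q_i',\,S_i',\,(\partial_s+\partial_\theta)R_{ij}\}}\mbf f\big\rangle.
\end{equation}
For $(\mbf f,\mcl P)=(\mbf h,\mcl P_1)$, the definition of $\Phi_1$ reads
\begin{align*}
\Phi_1={}&J+2\tau h_0^T\big(A_0p_0+\textstyle\sum_jA_j\bar p_j+B_2\mcl H\mbf h+B_1w\big)\\
&+2v^T\big(C_{10}p_0+\textstyle\sum_jC_{1j}\bar p_j+D_1w\big)-\gamma_1(|w|^2+|v|^2).
\end{align*}
For $(\mbf f,\mcl P)=(\mbf e,\mcl P_2)$, we have $\ip{\mcl P_2\mcl A\mbf e}{\mbf e}=\ip{\mcl A\mbf e}{\mbf p}$ and $p_j^Te_j'=(e_j^Tp_j)'-e_j^Tp_j'$. Hence
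\begin{align*}
\Phi_2={}&-J+2\textstyle\sum_j\big(e_0^Tp_j(0)-\bar e_j^T\bar p_j\big)+2\tau p_0^T\big(A_0e_0+\sum_jA_j\bar e_j-B_1w\big)\\
&+2\ip{\mcl Z\mcl C_2\mbf e}{\mbf e}+2v^T(\mcl C_3\mbf e+D_3w)-\gamma_2(|w|^2+|v|^2).
\end{align*}
Insert \eqref{eq:HZ}, \eqref{eq:J} and the values of $p_0$, $p_j(0)$ and $\bar p_j$ from \eqref{eq:P}. There is only one cancellation: the boundary sum in $\Phi_2$ contains the first term of \eqref{eq:J} twice, and $-J$ removes one copy. Every other product appears as a summand in the table.
\end{proof}

The evaluation of $J$ is in substance the computation behind the dual stability conditions of \cite{dual}. The point here is that it also yields the estimator condition.

\subsection{Theorem~\ref{thm:abs} applied to multi-delay systems}
We can now prove \cite[Thm.~6]{WPH} in its corrected form. The coupling coefficients are exactly those of \cite{WPH}:
\[
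E_3=\begin{bmatrix}-\frac{\epsilon_1}{\tau}I&B_2K_0&B_2[K_{11}\ \cdots\ K_{1K}]\\ *&-\frac{r\epsilon_2}{\tau}I&0\\ *&*&0_{nK}\end{bmatrix},\qquad
F_{3i}=\begin{bmatrix}B_2K_{2i}&0\\0&0\\0&0\end{bmatrix},\qquad
N_{3i}=\begin{bmatrix}-\frac{r\epsilon_2}{\tau}I&0\\0&-\epsilon_1I\end{bmatrix},
\]
where $*$ denotes symmetric completion. Let $\hat I_1$, $\hat I_2$ and $\hat I_3$ be the coordinate projections onto the block $h_0$ of $E_1$, the block $e_0$ of $E_2$ and the first block of $E_3$.

\begin{thm}\label{thm:main}
Let $\gamma_1,\gamma_2,\epsilon,\epsilon_1,\epsilon_2,r>0$ and $\epsilon_3\ge0$. Suppose that the coefficients of $\mcl P_1$ satisfy \eqref{eq:bc} and that, for $k=1,2$,
\begin{equation}\label{eq:lmi}
\{P_k-\epsilon I,Q_{ki},S_{ki}-\epsilon I,R_{kij}\}\in\Xi,\qquad
-\{E_k+\epsilon_k\hat I_k,F_{ki},N_{ki}+\epsilon_kI,G_{kij}\}\in\Xi.
\end{equation}
Let $\mcl K=\mcl H\mcl P_1^{-1}$ and $\mcl L=\mcl P_2^{-1}\mcl Z$, and suppose also that
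\begin{equation}\label{eq:lmi3}
-\{E_3+\epsilon_3\hat I_3,F_{3i},N_{3i},0\}\in\Xi.
\end{equation}
Then every solution of \eqref{eq:loop} with $w\in L_2$ satisfies
\begin{equation}\label{eq:bound}
\norm{z}_{L_2}\le\sqrt{\gamma_1(\gamma_1+\rho\gamma_2)}\,\norm{w}_{L_2},\qquad\norm{z_e}_{L_2}\le\gamma_2\norm{w}_{L_2},
\end{equation}
where $\rho=r/\tau^2$.
\end{thm}
\begin{proof}
The form of $\{I,0,I,0\}$ is $\norm{\cdot}_*^2$. So the first constraint in \eqref{eq:lmi} makes $\mcl P_k$ coercive, and Lemma~\ref{lem:inv} gives $\mcl P_1(X)=X$. By Lemma~\ref{lem:forms}, the second constraint gives \eqref{eq:neg}. Evaluate \eqref{eq:lmi3} at the vector $(\tau h_0,e_0,\bar e_1,\dots,\bar e_K)$ and the functions $(e_i,0)$. Dropping the $\epsilon_3$ term and dividing by $\tau$, we get
\begin{equation}\label{eq:test}
2\tau h_0^TB_2\mcl K\mbf e\le\epsilon_1\tau|h_0|^2+(r/\tau^2)\,\epsilon_2\norm{\mbf e}_*^2.
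\end{equation}
This implies \eqref{eq:couple} with $\rho$ in place of $r$, and Theorem~\ref{thm:abs} applies.
\end{proof}

The factor $\tau^{-2}$ is a matter of normalization. If $r$ is replaced by $\tau^2r$ in $E_3$ and $N_{3i}$, the constant is $\sqrt{\gamma_1(\gamma_1+r\gamma_2)}$ for all delays.

The zero diagonal block of $E_3$ means that \eqref{eq:lmi3} forces $B_2K_{1i}=0$. For the stored law, the same proof gives a bound without this restriction.

\begin{cor}\label{cor:stored}
Replace $\hat\phi_i(t,s)$ by $\hat x(t+s)$ in the control law of \eqref{eq:loop}.
\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem~\ref{thm:main}, \eqref{eq:bound} holds with $\rho=(1+\sum_i\tau_i)\,r/\tau^2$.
\item[(b)] Under the same hypotheses without \eqref{eq:lmi3}, it holds with $\rho=\kappa^2/(\epsilon_1\epsilon_2)$, where $\kappa=|B_2K_0|+\sum_i|B_2K_{1i}|+\sum_i\int_i|B_2K_{2i}|$.
\end{enumerate}
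\end{cor}
\begin{proof}
Inequalities \eqref{eq:A} and \eqref{eq:B} hold with $\mbf d=\mcl B_2\mcl K\tilde{\mbf e}$, where $\tilde{\mbf e}(t)=(e_0(t),e_0(t+\cdot))$. By \eqref{eq:B}, $\epsilon_2\tau\norm{e_0}_T^2\le\gamma_2\norm{w}_T^2$. For (a), apply \eqref{eq:test}, which is valid for any continuous history, to $\tilde{\mbf e}$, and use $\int_0^T\norm{\tilde{\mbf e}}_*^2dt\le(1+\sum_i\tau_i)\,\tau\norm{e_0}_T^2$. For (b), the integrand in \eqref{eq:A} is at most $2\tau d_0^Th_0-\epsilon_1\tau|h_0|^2\le\tau|d_0|^2/\epsilon_1$, and $\norm{d_0}_T\le\kappa\norm{e_0}_T$ by Minkowski's inequality.
\end{proof}

\section{Testing and validation of the corrections}
The examples in this section are not used in the proof. They show why \cite[Thm.~6]{WPH} has to be amended. In both, $n=K=1$, $\tau=1/16$, and the nonzero data and decision variables are
\begin{gather*}
A_0=48,\quad B_1=16,\quad B_2=C_{10}=C_2=C_{30}=1,\qquad \gamma_1=\gamma_2=4,\quad\epsilon_1=\epsilon_2=8,\quad\epsilon_3=64,\quad\epsilon=r=\tfrac12,\\
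P_1=P_2=1,\quad S_{11}(s)=16(1-s),\quad S_{21}=16,\quad H_0=Z_1=-64,\quad Z_{61}=-16.
\end{gather*}
Condition \eqref{eq:bc} and the first constraint in \eqref{eq:lmi} hold, and
\begin{align*}
\Phi_1&=-h_0^2-\tfrac{17}{16}\bar h_1^2-\textstyle\int_1h_1^2+2h_0(v+w)-4v^2-4w^2,\\
\Phi_2&=-e_0^2-\bar e_1^2-2\textstyle\int_1e_1^2+2e_0(v-w)-4v^2-4w^2.
\end{align*}
Since $2ab-4b^2\le a^2/4$ and $\epsilon_k\tau=\frac12$, the second constraint in \eqref{eq:lmi} holds. The form in \eqref{eq:lmi3} is $4(h_0+e_0)^2+\int_1(4e_1^2+\frac12h_1^2)\ge0$. All these inequalities have sum-of-squares certificates on the interval; for $S_{11}$, use $-s=16(s^2+g)$ with the usual multiplier $g=-s(s+\tau)$. None of the corrections marked in the table affects these data. The gains are $u=-64\hat x$ and $(\mcl L\mbf b)_0=-64b_0$, so the two versions of the control law coincide.

\subsection{Example 1}
For the loop \eqref{eq:loop}, we have $\dot e_0=-16(e_0+w)$ and $\dot x=16(-x-4e_0+w)$. Writing the Laplace variable as $16\lambda$, the transfer function from $w$ to $z$ is $(\lambda+5)/(\lambda+1)^2$. The $L_2$-gain is therefore at least $5$, while the printed bound is $\sqrt{\gamma_1(\gamma_1+r\gamma_2)}=\sqrt{24}$.

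\subsection{Example 2}
If $B_2u$ is removed from the estimator, then $\dot x=16(3x-4\hat x+w)$ and $\dot{\hat x}=16(4x-\hat x)$. The transfer function becomes $(\lambda+1)/(\lambda^2-2\lambda+13)$. Its poles lie in the open right half-plane, so the $L_2$-gain is infinite.

\section{Conclusion}
In this paper, we have proved the abstract gain bound of \cite{WPH} and the corrected form of its LMI version without quoting any synthesis theorem. One transport identity accounts for both synthesis LMIs, one boundary identity gives invariance of the state space, and one test vector gives the coupling inequality. The argument also bounds the gain of the controller which acts on stored estimates, for which no coupling LMI is needed.

\section*{Appendix}
The table gives the coefficients produced by the maps $\mcl L_1$ and $\mcl L_2$ of \cite{WPH}. Each block is labelled by the variables it multiplies, and in column $k$ the letters $P,Q,S,R$ refer to $\mcl P_k$. The matrix $E_k$ is completed symmetrically, and its remaining blocks are zero. By \eqref{eq:form}, an off-diagonal block $M$ of $E_k$ at $(a,b)$ contributes $2\tau a^TMb$, and a block $M(s)$ of $F_{ki}$ at $a$ contributes $2\tau\int_ia^TMf_i$.

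\begin{center}\footnotesize
\renewcommand{\arraystretch}{1.45}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}llll@{}}
\toprule
&block&$k=1$, $\mbf f=\mbf h$&$k=2$, $\mbf f=\mbf e$\\
\midrule
$E_k$&$(v,v),(w,w)$&$-\gamma_1I/\tau$&$-\gamma_2I/\tau$\\
&$(v,w)$&$D_1/\tau$&$D_3/\tau$ \ $\dagger$\\
&$(v,f_0)$&$C_{10}P/\tau+\sum_jC_{1j}Q_j(-\tau_j)^T$&$C_{30}/\tau$ \ $\dagger$\\
&$(v,\bar f_j)$&$C_{1j}S_j(-\tau_j)$&$C_{3j}/\tau$ \ $\dagger$\\
&$(w,f_0)$&$B_1^T$&$-B_1^TP$\\
&$(f_0,f_0)$&$\He\big(A_0P+\tau\sum_jA_jQ_j(-\tau_j)^T+B_2H_0\big)+\sum_jS_j(0)$&$\He\big(PA_0+\sum_jQ_j(0)+Z_1C_2\big)+\sum_jS_j(0)$\\
&$(f_0,\bar f_j)$&$\tau A_jS_j(-\tau_j)+B_2H_{1j}$&$PA_j-Q_j(-\tau_j)+Z_{2j}C_2$\\
&$(\bar f_j,\bar f_j)$&$-S_j(-\tau_j)$&$-S_j(-\tau_j)$\\
\midrule
$F_{ki}$&$v$&$\big(C_{10}Q_i+\sum_jC_{1j}R_{ji}(-\tau_j,s)\big)/\tau$&$0$\\
&$w$&$0$&$-B_1^TQ_i$\\
&$f_0$&$A_0Q_i+Q_i'+\sum_jA_jR_{ji}(-\tau_j,s)+B_2H_{2i}$&$A_0^TQ_i-Q_i'+\sum_jR_{ji}(0,s)/\tau+Z_{3i}C_2+C_2^TZ_{4i}^T$ \ $\dagger$\\
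&$\bar f_j$&$0$&$A_j^TQ_i-R_{ji}(-\tau_j,s)/\tau+C_2^TZ_{5ij}^T$ \ $\dagger$\\
\midrule
$N_{ki}$&&$S_i'$&$-S_i'+\He(Z_{6i}C_2)$ \ $\dagger$\\
$G_{kij}$&&$(\partial_s+\partial_\theta)R_{ij}$ \ $\dagger$&$-(\partial_s+\partial_\theta)R_{ij}+\tau\big(Z_{7ij}(s,\theta)C_2+C_2^TZ_{7ji}(\theta,s)^T\big)$\\
\bottomrule
\end{tabular}
\end{center}

A dagger marks an entry misprinted in \cite{WPH}. There, $E_2$ has $C_{10},C_{1j}$ for $C_{30},C_{3j}$ and lacks the factor $1/\tau$ on $D_3$. The signs of $S_i'$ in $N_{2i}$ and of $R_{ji}(-\tau_j,s)$ in $F_{2i}$ are reversed, transposes in $F_{2i}$ are misplaced, and two arguments in $G_{1ij}$ are interchanged. The proof in \cite{WPH} needs these coefficients to represent $\Phi_1$ and $\Phi_2$, so Lemma~\ref{lem:forms} dictates the corrections.

We have also made the following readings of \cite{WPH}.
\begin{itemize}
\item The factor $f_0$ after $Q_j(s)^T$ in \eqref{eq:P} and the term $\tau S_j(0)$ in \eqref{eq:bc} are restored from \cite{control}.
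\item The first constraint in \eqref{eq:lmi} subtracts $\epsilon I$ from $S_{ki}$, and $\mcl P_2$ is self-adjoint. The proofs in \cite{WPH} use both coercivity and self-adjointness.
\item The term $\mcl D_2\mcl H$ in \cite[Eqn.~(4)]{WPH} is omitted from $\Phi_1$. In \cite{control} it represents feedthrough from $u$ to $z$, which the plant \eqref{eq:plant} does not have.
\end{itemize}

\end{document}
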